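\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title[Identifying a Model from Asian Options]{Identifying a Model from Asian
Options: Three Dates Suffice and Two Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article we ask how many averaging dates Asian options must have for
their prices to identify the underlying model. For local volatility models the
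answer is three. No other martingale, with or without jumps, reproduces the
prices that such a model assigns to all three-date Asian calls. Two dates are
not enough: we construct a continuous martingale, different from Brownian
motion, for which every sum $X_s+X_t$ has its Brownian law. In the continuous
time case we show that the model is identified again once continuously averaged
options are added to the two-date ones.
\end{abstract}

\maketitle

\section{Introduction}

Market prices rarely single out one model. Model-independent finance, which
goes back to Hobson \cite{Ho98}, therefore works with all martingales that fit
the quoted prices, and it bounds the value of an exotic option by optimising
over them. If the quotes are vanilla calls, this is a martingale transport
problem \cite{BeHLPe13}. Stebegg \cite{St14} solved instances of it for two
kinds of Asian options, those on the average of the price at two dates and
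those on a continuous average. Cox and K\"allblad \cite{CoKa17} went on to
treat non-convex payoffs of the continuous average.

These bounds have a positive width because vanilla calls leave the model
undetermined. This remains so when all strikes and maturities are quoted. Even
the Bachelier model shares its call prices with many other martingales, known
as fake Brownian motions.

This article reverses the role of the Asian options in \cite{St14}. We regard
them as the quoted instruments and ask whether any freedom is left. A two-date
Asian option sees only the law of $X_s+X_t$, which is a single projection of
the law of $(X_s,X_t)$. On the other hand there is one such option for every
pair of dates, and the martingale property ties these projections together.
\emph{Is there a fake Brownian motion which also prices all two-date Asian
options correctly? If so, how many dates does it take to expose every fake?}

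We show that such a fake exists, with continuous paths and with volatility as
close to one as we wish. We also show that three dates expose every fake, of
Brownian motion or of any other local volatility model. The second statement
has a short proof, and most of our work goes into the first.

We begin by fixing the framework and then review what is known about fake
models. After that we treat averages over finitely many dates. The last section
shows that the two kinds of options from \cite{St14}, taken together, also
identify every local volatility model.

\section{The Identification Problem}

We work with forward prices. A \emph{model} is a real c\`adl\`ag martingale
$(X_t)_{t\ge0}$ on some filtered probability space satisfying the usual
conditions. We do not distinguish between models with the same law. The
averages we consider are
\[
A^d:=\frac1N\sum_{i=1}^NX_{t_i},\qquad A^c:=\frac1{t-s}\int_s^tX_r\,dr,
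\]
where $0\le t_1<\dots<t_N$ and $0\le s<t$. Knowing the call prices $E(A-K)_+$
for all $K\in\R$ amounts to knowing the law of $A$, as in \cite{BrLi78}.

\begin{definition}[$N$-Equivalence]
Two models are \emph{$N$-equivalent} if, for every choice of $N$ dates, $A^d$
has the same law in both.
\end{definition}

\begin{remark}\label{coincide}
By right continuity the dates may be allowed to coincide. In $N$-equivalent
models the laws of
\[
X_s+\tfrac jN(X_t-X_s),\qquad s\le t,\quad j=0,\dots,N,
\]
therefore agree. In particular such models have the same vanilla prices.
\end{remark}

\begin{definition}[Local Volatility Model]
Let $\sigma$ be a Borel function and $x_0\in\R$, and suppose that uniqueness in
law holds for
\[
d\xi_t=\sigma(t,\xi_t)\,dW_t,\qquad \xi_0=x_0 .
\]
A solution $\xi$ is a \emph{local volatility model} if
$E\int_0^T\sigma(t,\xi_t)^4\,dt<\infty$ for every $T$.
\end{definition}

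This covers the Bachelier and Black--Scholes models, and every coefficient that
is Lipschitz and of linear growth in $x$, uniformly in $t$. Throughout, $B$ and
$W$ are standard Brownian motions, and $\mathcal N(0,m)$ is the centred normal
law with variance $m$.

\section{A Short Overview of Fake Models}

A local volatility model is recovered from its vanilla prices by Dupire's
formula \cite{Du94}. By Lowther's theorem \cite{Lo08} it is enough to know that
the model is continuous and strongly Markov. Without such assumptions
uniqueness fails. Discontinuous martingales with Brownian marginals were given
by Madan and Yor \cite{MaYo02} and by Hamza and Klebaner \cite{HaKl07}.
Continuous ones are due to Albin \cite{Al08}, Oleszkiewicz \cite{Ol08} and
Jourdain and Zhou \cite{JoZh20}, and Hobson \cite{Ho13} treated the
Black--Scholes case. Beiglb\"ock, Lowther, Pammer and Schachermayer
\cite{BeLoPaSc21} found an example that is both continuous and Markov. In our
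terms, all these results establish $1$-equivalence.

Two lines of work go beyond the marginals. Brunick and Shreve \cite{BrSh13}
extend Gy\"ongy's theorem \cite{Gy86} and mimic an It\^o process jointly with
its running integral, one maturity at a time. F\"ollmer, Wu and Yor
\cite{FoWuYo00} construct, for each $k$, processes other than Brownian motion
whose $k$-dimensional marginals are Brownian. They also observe that from $k=4$
on the quadratic variation must be Brownian, so that no such process is a
martingale. We are not aware of an earlier fake martingale for two-date
averages, or of a uniqueness theorem based on Asian prices.

Some assumption on the model to be identified is necessary, as a simple example
shows.

\begin{example}
Let $\zeta_1,\dots,\zeta_{N+1}$ be random signs independent of $W$. Put
$V_t=1+\zeta_i/2$ on $[i-1,i-\frac12)$, $V_t=1-\zeta_i/2$ on $[i-\frac12,i)$,
and $V_t=1$ for $t\ge N+1$. Let $X=\int\sqrt V\,dW$. The conditional law of $X$
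at $N$ dates, given the signs, involves at most $N$ of them. Independent fair
signs, and the same signs conditioned to have product $1$, thus give different
models which are $N$-equivalent.
\end{example}

\section{Options with Finitely Many Dates}

Our main results are the following two theorems.

\begin{theorem}\label{rigid}
Let $N\ge3$. A model which is $N$-equivalent to a local volatility model $\xi$
has the same law as $\xi$.
\end{theorem}

\begin{theorem}\label{fake}
For every $\eta\in(0,1)$ there is a continuous martingale $X$ with $X_0=0$ and
$1-\eta\le d\langle X\rangle_t/dt\le1+\eta$, which is not a Brownian motion and
satisfies
\[
X_s+X_t\sim\mathcal N(0,3s+t)\qquad\text{for all }0\le s\le t.
\]
In other words, $X$ is $2$-equivalent to Brownian motion.
\end{theorem}

Applying the first theorem to the model provided by the second gives

\begin{corollary}
Suppose that all vanilla calls and all two-date Asian calls trade at their
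Bachelier prices. Then for each $N\ge3$ there is an $N$-date Asian call whose
model-independent upper and lower bounds differ. If instead all three-date
Asian calls trade at their Bachelier prices, then the Bachelier model is the
only consistent one.
\end{corollary}

Let us explain where the number three comes from. With $\Delta=X_t-X_s$, the
martingale property gives
\[
E(X_s+\theta\Delta)^4-EX_s^4
=6\theta^2E[X_s^2\Delta^2]+4\theta^3E[X_s\Delta^3]+\theta^4E[\Delta^4].
\]
There are three unknowns on the right, and $N$ dates provide $N$ non-zero
values of $\theta$. Three dates therefore reveal $E[\Delta^4]$, and this
quantity detects stochastic volatility. With two dates one degree of freedom
remains, and a suitable correlation between price and volatility can hide the
excess in $E[\Delta^4]$. The difficulty in Theorem \ref{fake} is to achieve
this for the whole law of $X_s+X_t$, and for distant dates as well as close
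ones.

\subsection{Rigidity for Three Dates}

We need two lemmas. The first is a version of the familiar fact that fourth
powers of increments measure the integrated squared variance, compare
\cite{BaSh02}. For a model with finite fourth moments we write
\[
\phi_h(s):=E(X_{s+h}-X_s)^4 .
\]
We call the model \emph{regular} if it is continuous and
$\langle X\rangle_t=\int_0^tV_s\,ds$, where $V$ is progressive and
$E\int_0^TV_s^2\,ds<\infty$ for all $T$.

\begin{lemma}\label{quartic}
Let $X$ be a model with finite fourth moments.
\begin{enumerate}[(i)]
\item If $\liminf_{h\downarrow0}h^{-2}\int_0^T\phi_h(s)\,ds<\infty$ for every
$T$, then $X$ is regular.
\item Let $X$ be regular, let $\chi$ be a bounded Borel function with bounded
support, and let $\Pi$ be a homogeneous polynomial of degree four. Then,
uniformly in $r\in[0,1]$,
\begin{multline*}
\lim_{h\downarrow0}\frac1{h^2}\int_0^\infty\chi(s)\,
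E\,\Pi(X_{s+rh}-X_s,\,X_{s+h}-X_{s+rh})\,ds\\
=E\,\Pi(B_r,B_1-B_r)\int_0^\infty\chi(s)\,E[V_s^2]\,ds .
\end{multline*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $V^h_s=([X]_{s+h}-[X]_s)/h$. By the Burkholder--Davis--Gundy (BDG) and
Doob inequalities, $E(V_s^h)^2\le Ch^{-2}\phi_h(s)$. Along some sequence
$h\downarrow0$, $V^h$ therefore converges weakly in $L^2([0,T]\times\Omega)$ to
a limit $V$. Right continuity gives $\int_0^tV^h_s\,ds\to[X]_t-[X]_0$ almost
surely, so $[X]_t-[X]_0=\int_0^tV_s\,ds$. Hence $X$ has no jumps, and $V$ has a
progressive version.

(ii) On an extension of the space write $dX=Y\,dW$ with $Y=\sqrt V$. By the BDG
and Jensen inequalities,
\begin{multline*}
\frac1{h^2}\int_0^TE\sup_{r\le h}|X_{s+r}-X_s-Y_s(W_{s+r}-W_s)|^4\,ds\\
\le C\sup_{r\le h}E\int_0^T|Y_{s+r}-Y_s|^4\,ds .
\end{multline*}
This tends to zero because translations are continuous in $L^4$. By H\"older's
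inequality we may thus replace the increments of $X$ after $s$ by $Y_s$ times
those of $W$. The latter are independent of $Y_s$, and the claim follows.
\end{proof}

The second lemma rests on Gy\"ongy's projection identity \cite{Gy86}.

\begin{lemma}\label{project}
Let $X$ be regular and $1$-equivalent to a local volatility model $\xi$.
Suppose that for every $T$ there is a bounded Borel function $\chi$, positive
on $[0,T)$ and zero elsewhere, such that
\[
\int\chi(s)E[V_s^2]\,ds=\int\chi(s)E[\sigma(s,\xi_s)^4]\,ds .
\]
Then $X$ has the law of $\xi$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $F(X)$ and $F(\xi)$, where $F''$ is continuous with
compact support. As the marginals agree, so do the measures
$E[V_s;X_s\in dx]\,ds$ and $\sigma(s,x)^2P(\xi_s\in dx)\,ds$. Integrating
$\chi\sigma^2$ against them yields
\[
\int\chi(s)E\big(V_s-\sigma(s,X_s)^2\big)^2ds
=\int\chi(s)\big(E[V_s^2]-E[\sigma(s,\xi_s)^4]\big)ds=0 .
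\]
So $X$ is a weak solution of the equation for $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Let $X$ be $N$-equivalent to $\xi$. It has finite fourth moments, since $\xi$
does. Put $\Delta=X_t-X_s$ and $A_j=X_s+\frac jN\Delta$. Expanding the powers
shows that
\[
\frac{36}{N^4}\Delta^4=-11A_0^4+18A_1^4-9A_2^4+2A_3^4-\frac{24}NX_s^3\Delta .
\]
The last term has mean zero. By Remark \ref{coincide}, $\phi_h(s)$ is therefore
the same for $X$ and $\xi$. Lemma \ref{quartic}(ii), applied to $\xi$, verifies
the hypothesis of Lemma \ref{quartic}(i), so $X$ is regular. Applying Lemma
\ref{quartic}(ii) to both models gives the hypothesis of Lemma \ref{project}
with $\chi=\one_{[0,T)}$.
\end{proof}

\subsection{Layout of the Fake Model}

From now on, test functions $f$ are smooth and bounded with bounded
derivatives. We will find $X=\int\sqrt V\,dW$, with $0\le V\le2$ and
$V\not\equiv1$, such that
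\begin{equation}\label{goal}
E[(V_t-1)f(X_s+X_t)]=0\qquad\text{for all }0\le s\le t\text{ and all }f .
\end{equation}
The model is a mixture of two populations. In one of them some paths run too
fast for a while. In the other some paths are frozen for a while, and we select
these according to their past so that their deficit in \eqref{goal} cancels the
surplus of the fast paths, for every $s$ at once. Particles that rest for a
random time also appear in \cite{BeLoPaSc21}, where they serve to match the
marginals.

All this takes place between the times $1$ and $T:=1+\delta$. The number
$\delta>0$ is fixed, subject to finitely many smallness conditions below. None
of these involves the second parameter $\eps\in[0,1]$. Constants $C$ may depend
on $\delta$, but not on $\eps$, $s$ or $t$. We freely use the standard theory
of stochastic differential equations with smooth coefficients whose derivatives
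are bounded \cite{Kr80,Ku90}: solutions depend smoothly on initial points and
parameters, their derivatives have all moments, and the Kolmogorov and
Feynman--Kac equations hold classically.

Define
\begin{gather*}
a(t)=\delta\coth\delta t,\qquad u(t,x)=e^{-a(t)x^2/2},\qquad
H_t=\exp\Big(-\frac{\delta^2}2\int_0^tB_r^2\,dr\Big),\\
q(s,t)=\frac{\sinh\delta s}{\sinh\delta t},\qquad
b(s,t)=\frac{\sinh\delta s\,\sinh\delta(t-s)}{\delta\sinh\delta t}.
\end{gather*}
Note that $\dot a=\delta^2-a^2<0$, and that $a\to1$ uniformly on $[1,T]$ as
$\delta\to0$. We assume $|a-1|\le\frac1{20}$ there. Let $G$ be a standard
normal variable and $c_t=(\delta/(2\pi\sinh\delta t))^{1/2}$. Mehler's formula
states that, for $s\le t$,
\begin{equation}\label{mehler}
E[H_t\varphi(B_s)\psi(B_t)]
=c_t\int u(t,x)\psi(x)\,E\varphi\big(q(s,t)x+\sqrt{b(s,t)}\,G\big)\,dx .
\end{equation}
For $t\in[1,T]$ we set
\[
w=\eps u^3,\qquad v=1+w,\qquad
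\kappa=2+\frac v2(a^2x^2-a)+\frac{\dot a}2x^2+\frac{\partial_tv}v .
\]
We have $\kappa\ge0$, because $va\le4$, $va^2+\dot a\ge0$ and
$\partial_tv\ge0$. The rate $\kappa$ is chosen so that
$p:=c_1e^{-2(t-1)}u/v$ solves
\begin{equation}\label{forward}
\partial_tp=\tfrac12\partial_x^2(vp)-\kappa p .
\end{equation}

\begin{definition}[Accelerated Model]
Start at $0$ and follow $W$ up to time $1$. With probability
$H_1(W)/v(1,W_1)$ the path then becomes \emph{fast}. A fast path solves
$dX=\sqrt{v(t,X_t)}\,dW$. It ceases to be fast at rate $\kappa(t,X_t)$, and at
time $T$ at the latest. Whenever the path is not fast, $dX=dW$.
\end{definition}

To describe the past of a fast path, let $Z^{t,x}_s$ be the diffusion which
starts from $x$ at time $t$ and runs \emph{backwards} through $s\in[1,t]$ with
generator
\[
L_s=v(s,x)\big(\tfrac12\partial_x^2-a(s)x\,\partial_x\big).
\]
For $s\in[0,1]$ put $Z_s^{t,x}=q(s,1)Z_1^{t,x}+\sqrt{b(s,1)}\,G$, with $G$
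independent. For $0\le s\le t$ and $1\le t\le T$ we define the finite measure
\[
S^\eps_{s,t}(f):=\int\frac{u(t,x)^4}{v(t,x)}\,Ef(x+Z_s^{t,x})\,dx .
\]
Its mass does not depend on $s$. Since $Z_t^{t,x}=x$ and $Z_0^{t,x}=0$, we also
have
\begin{equation}\label{loop}
S^\eps_{t,t}(f)=S^\eps_{0,t}(f(2\,\cdot)).
\end{equation}
The symbols $\partial_s$ and $\partial_t$ refer to the first and second index,
and they are one-sided on the diagonal.

\begin{lemma}[Surplus]\label{surplus}
\begin{enumerate}[(i)]
\item In the accelerated model, for $1\le t<T$ and $0\le s\le t$,
\[
E[(V_t-1)f(X_s+X_t)]=\eps c_1e^{-2(t-1)}S_{s,t}^\eps(f).
\]
\item For $t>1$ we have $\partial_sS^\eps_{s,t}(f)=0$ at $s=t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $V_t-1=w(t,X_t)$ on fast paths and $V_t=1$ on the others. It is
therefore enough to show that
\begin{equation}\label{reversal}
E[\varphi(X_s)\psi(X_t);\text{ fast at }t]
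=\int p(t,x)\psi(x)\,E\varphi(Z^{t,x}_s)\,dx
\end{equation}
for test functions $\varphi,\psi$. Let $s\ge1$ first. The function
$\Gamma(r,x)=E\varphi(Z_s^{r,x})$ solves $\partial_r\Gamma=L_r\Gamma$. Since
$\partial_x(vp)=-ax\,vp$, the product $p\Gamma$ solves \eqref{forward}. Let
$\Psi(r,x)$ be the expectation of $\psi(X_t)\one_{\{\text{fast at }t\}}$ for a
path which is fast and at $x$ at time $r$. It solves the adjoint equation
$\partial_r\Psi+\frac12v\,\partial_x^2\Psi=\kappa\Psi$. Hence
$\int p\Gamma\Psi\,dx$ is constant in $r\in[s,t]$.

By \eqref{mehler} the fast paths have density $p(1,\cdot)$ at time $1$. The
case $\varphi=1$, $s=1$ now shows that they have density $p(t,\cdot)$ at every
time $t \in [1,T)$. The Markov property then gives \eqref{reversal} for
$s\ge1$. For $s<1$ we condition on $X_1$ and use \eqref{mehler} again.

(ii) The derivative in question equals
\[
-\int u^4\big(\tfrac12f''(2x)-axf'(2x)\big)dx
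=-\frac14\int\partial_x\big(u^4f'(2x)\big)dx=0 .\qedhere
\]
\end{proof}

Part (ii) is the reason for the exponent $3$ in the definition of $w$. A frozen
path has a constant recent past, so frozen paths can only be expected to
compensate a surplus with this property. The next lemma says that in our case
they do.

\begin{lemma}[Freezing Rates]\label{rates}
There are $K>0$ and $C$ such that the following holds for all sufficiently
small $\eps$. There are functionals $\Lambda_t$ of the path on $[0,t]$, for
$1<t<T$, which are jointly measurable and satisfy $0\le\Lambda_t\le C$ and
\[
E[\Lambda_t(B)f(B_s+B_t)]=(K+\partial_t)S^\eps_{s,t}(f)
\qquad\text{for all }0\le s\le t .
\]
\end{lemma}

We postpone the proof and first deduce the theorem.

\begin{proof}[Proof of Theorem \ref{fake}]
Choose $\eps>0$ so small that Lemma \ref{rates} applies and
$\eps+\eps c_1C\delta\le1$. Using an independent uniform variable, we can then
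define a stopping time $\tau\in[1,T)\cup\{\infty\}$ with
\[
P(\tau\le t\mid W)=\frac{w(1,W_1)}{v(1,W_1)}H_1(W)
+\eps c_1\int_1^te^{-2(r-1)}\Lambda_r(W)\,dr,\qquad1\le t<T.
\]
In the \emph{frozen model} the path follows $W$ up to $\tau$. It then rests for
an independent exponential time of rate $K+2$, but not beyond $T$. Afterwards
$dX=dW$ again.

Let $1\le t<T$ and $s\le t$. A path at rest at time $t$ has $V_t=0$ and
$X_s+X_t=W_{s\wedge\tau}+W_\tau$. By \eqref{mehler} and Lemma \ref{rates}, the
frozen model satisfies
\begin{multline*}
E[(1-V_t)f(X_s+X_t)]=\eps c_1e^{-2(t-1)}\Big(e^{-K(t-1)}S^\eps_{s\wedge1,1}(f)\\
+\int_1^te^{-K(t-r)}\big((K+\partial_t)S^\eps\big)_{s\wedge r,r}(f)\,dr\Big).
\end{multline*}
The integrand is the derivative of
$r\mapsto e^{-K(t-r)}S^\eps_{s\wedge r,r}(f)$. This is clear for $r>s$, and for
$r<s$ it follows from Lemma \ref{surplus}(ii). So the bracket equals
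$S^\eps_{s,t}(f)$.

Now let an independent fair coin decide between the accelerated and the frozen
model. The result is a continuous martingale $X=\int\sqrt V\,dW$. It satisfies
\eqref{goal} by Lemma \ref{surplus}(i) and because $V_t=1$ outside $[1,T)$.
It\^o's formula and \eqref{goal} give, for $t\ge s$ and $\lambda\in\R$,
\[
\frac d{dt}Ee^{i\lambda(X_s+X_t)}=-\frac{\lambda^2}2Ee^{i\lambda(X_s+X_t)} .
\]
The case $s=0$ shows that $X_t\sim\mathcal N(0,t)$. For general $s$ we start
from $2X_s\sim\mathcal N(0,4s)$ and obtain $X_s+X_t\sim\mathcal N(0,3s+t)$.

With positive probability $V$ vanishes on an interval. If $B$ is independent of
$X$, then $\sqrt{1-\eta}\,B+\sqrt\eta\,X$ has the same two-date laws and has
squared volatility $1-\eta+\eta V$. It thus has all the stated properties.
\end{proof}

\subsection{Construction of the Freezing Rates}

We split the proof of Lemma \ref{rates} into a Gaussian computation for
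$\eps=0$ and two auxiliary lemmas. The first of these says that $S^\eps-S^0$ is
small and has light tails. The second says that a small family of signed
measures with such tails can be produced by reweighting Brownian paths. To
measure the tails we use
\[
k(s)=\frac{2s}t-\frac{s^2}{t^2},\qquad g(s)=1+k(s),\qquad 0\le s\le t,
\]
where the dependence on $t$ is suppressed. Thus $1\le g\le2$, $g(0)=1$ and
$g(t)=2$. The constants below come from the identity
\begin{multline}\label{room}
\tfrac29(1+2s-s^2)^2-\tfrac16(1+s)^2-s(1-s)\\
=\tfrac1{18}\big((1-4s+2s^2)^2+3s^2\big)>0 .
\end{multline}

\begin{lemma}\label{error}
The measure $S^\eps_{s,t}$ has a density $S^\eps(s,t,y)$ which is smooth on
each of the regions $\{0\le s\le1\le t\le T\}$ and $\{1\le s\le t\le T\}$. On
each region, all derivatives in $(s,t,y)$ of order $|\alpha|\le4$ satisfy
\[
|\partial^\alpha(S^\eps-S^0)|\le C\eps\exp\Big(-\frac{9y^2}{4g(s)^2}\Big).
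\]
\end{lemma}

\begin{lemma}[Reweighting]\label{realise}
Fix $t\in(1,T)$. Let $R$ be continuous on $[0,t]\times\R$ and smooth on
$[0,1]\times\R$ and on $[1,t]\times\R$. Suppose that
\begin{enumerate}[(a)]
\item $\int R(s,y)\,dy$ does not depend on $s$,
\item $R(0,y)=2R(t,2y)$,
\item $|\partial^\alpha R(s,y)|\le\exp(-9y^2/(4g(s)^2))$ for $|\alpha|\le3$.
\end{enumerate}
Then there is a functional $\Lambda$ of $(B_s)_{s\le t}$ with
$|\Lambda|\le CH_tu(t,B_t)^3$ and
\[
E[\Lambda f(B_s+B_t)]=\int f(y)R(s,y)\,dy\qquad\text{for all }0\le s\le t .
\]
If $R$ depends measurably on $t$, then so does $\Lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{rates}]
For $\eps=0$ the process $Z$ is Gaussian, and $Z_s^{t,x}$ has mean $q(s,t)x$
and variance $b(s,t)$. So \eqref{mehler} gives
\[
S^0_{s,t}(f)=c_t^{-1}E[H_tu(t,B_t)^3f(B_s+B_t)] .
\]
Let $Q_t$ be the probability measure with density proportional to
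$H_tu(t,B_t)^3$. Under $Q_t$ the process $(B_s)_{s\le t}$ is centred Gaussian,
with Cameron--Martin norm given by
\[
\|h\|^2=\int_0^t(\dot h^2+\delta^2h^2)\,dr+3a(t)h(t)^2 .
\]
We have $S^0_{s,t}=n(t)\,\mathcal N(0,m(s,t))$, where
\[
n(t)=\int u(t,x)^4\,dx,\qquad m(s,t)=\frac{(1+q(s,t))^2}{4a(t)}+b(s,t).
\]
Differentiation gives, with $q=q(s,t)\in[0,1]$,
\[
\partial_tm=\frac{1+3q^2-2q(1-q)\sinh^2\delta t}{4\cosh^2\delta t},
\]
which is positive for small $\delta$. The smooth function
$\rho(s)=\sqrt{\partial_tm(s,t)}$ satisfies $\rho(t)=2\rho(0)$. Hence
$h=\rho-\rho(0)$ satisfies $h(0)=0$ and $h(s)+h(t)=\rho(s)$. Consider the
Cameron--Martin functional of $h$,
\[
\ell=\big(\dot h(t)+3a(t)h(t)\big)B_t+\int_0^t(\delta^2h-\ddot h)B_r\,dr .
\]
Under $Q_t$ it has variance $\|h\|^2$, and its covariance with $B_s+B_t$ is
$\rho(s)$. Gaussian integration by parts therefore yields
\[
\tfrac12E_{Q_t}\big[(\ell^2-\|h\|^2)f(B_s+B_t)\big]
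=\tfrac12\,\partial_tm\,E_{Q_t}[f''(B_s+B_t)] ,
\]
and the right-hand side is $\partial_t\int f\,d\mathcal N(0,m(s,t))$.
Consequently
\[
\Lambda_t^0:=c_t^{-1}H_tu(t,B_t)^3
\Big(K+\frac{\dot n(t)}{n(t)}+\frac{\ell^2-\|h\|^2}2\Big)
\]
satisfies the identity of the lemma for $\eps=0$. We fix $K$ so large that the
last bracket is at least $1$ for all $t$. As
$\ell^2\le C(B_t^2+\int_0^tB_r^2\,dr)$, we obtain
\[
c_t^{-1}H_tu(t,B_t)^3\le\Lambda_t^0\le C .
\]

It remains to produce $R=(K+\partial_t)(S^\eps-S^0)(\cdot,t,\cdot)$. This
function is continuous across $s=1$, since the two smooth pieces of $S^\eps$
agree there for all $t$. It satisfies (a), because the mass of $S^\eps_{s,t}$
does not depend on $s$. Property (b) follows from \eqref{loop} and its
derivative in $t$, together with Lemma \ref{surplus}(ii). By Lemma \ref{error},
$R/(C\eps)$ satisfies (c). Lemma \ref{realise} thus provides a functional
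$\Lambda^1_t$ for $R$ with $|\Lambda_t^1|\le C\eps H_tu(t,B_t)^3$. For small
$\eps$ the sum $\Lambda_t=\Lambda_t^0+\Lambda_t^1$ is non-negative and bounded.
\end{proof}

\subsection{The Tail Estimate}

The idea is to integrate by parts in the starting point $x$. The map
$x\mapsto x+Z_s^{t,x}$ has derivative at least $1$, so nothing degenerates as
$s\to t$.

\begin{proof}[Proof of Lemma \ref{error}]
For $\theta\in[0,1]$ and $1\le r\le t\le T$ put $U=x+\theta Z_r^{t,x}$ and
\[
J^\eps_{\theta,r,t}(f)=\int\frac{u^4}v(t,x)\,Ef(U)\,dx .
\]
Then $S_{s,t}^\eps=J^\eps_{1,s,t}$ for $s\ge1$, and
$S^\eps_{s,t}=J^\eps_{q(s,1),1,t}*\mathcal N(0,b(s,1))$ for $s\le1$.

\emph{Step 1: Bounds on the flow.} Let $M$ be the supremum of the absolute
value of the martingale part of $Z=Z^{t,x}$ on $[1,t]$. The quadratic variation
of this part is at most $2\delta$, and the drift is at most $4|Z|$ in absolute
value. The exponential martingale inequality and Gronwall's lemma give, for
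small $\delta$,
\begin{equation}\label{gronwall}
P(M\ge z)\le2e^{-z^2/(4\delta)},\qquad
\sup_{1\le r\le t}|Z_r-x|\le8\delta|x|+2M .
\end{equation}
Call a random function of $x$ \emph{tame} if each of its $L^p$-norms,
$p<\infty$, grows at most polynomially in $x$. Call it \emph{small} if for each
$p<4$ its $L^p$-norm is at most $e^{-5x^2/4}$ times a polynomial. These bounds
are to be uniform in $\eps,\theta,r,t$. By H\"older's inequality, the product
of a tame and a small function is small.

The process $Z$ and all its derivatives in $x$ and $\eps$ are tame, also after
taking the supremum over $r$. The function $u(t,x)^3$ is small, and so is
$\sup_ru(r,Z_r)^3$. Indeed, on $\{M\le|x|/40\}$ the latter is at most
\[
\exp\big(-\tfrac32\cdot\tfrac{19}{20}(\tfrac{19}{20}-8\delta)^2x^2\big)
\le e^{-5x^2/4},
\]
and the complement of this event has probability at most
$2e^{-x^2/(6400\delta)}\le2e^{-5x^2}$. Both inequalities hold for small
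$\delta$.

We claim that $\sup_r|\partial_x^j\partial_\eps Z_r|$ is small for every
$j\ge0$. The process $\partial_x^j\partial_\eps Z$ solves a linear stochastic
differential equation with bounded coefficients and initial value zero. Each
inhomogeneous term of this equation is a tame factor times either $u(r,Z_r)^3$
or $\partial_x^i\partial_\eps Z_r$ with $i<j$. The claim follows by induction
on $j$, using the BDG and Gronwall inequalities. Finally, $\partial_xZ$ is a
stochastic exponential, so that $\partial_xU\ge1$.

\emph{Step 2: Derivatives of $J^\eps$.} For a smooth function $F(x,z)$ with
Gaussian decay in $x$ and polynomial growth in $z$, let
$I(F)=\int EF(x,Z_r^{t,x})\,dx$. The Kolmogorov equations and an integration by
parts give
\[
\partial_rI(F)=-I(L_rF),\qquad\partial_tI(F)=I(L_t^*F),
\]
where $L_r$ acts on $z$ and the formal adjoint $L_t^*$ acts on $x$. Let
$\partial^\alpha$ be any derivative in $(\theta,r,t,y)$, where $\partial_y$
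replaces $f$ by $-f'$. It follows that $\partial^\alpha J^\eps(f)$ is a finite
sum of terms
\[
\int u(t,x)^4\,E\big[P\,f^{(j)}(U)\big]\,dx .
\]
Here $P$ is a polynomial in $x$, $Z_r$, $w(t,x)$, $1/v(t,x)$ and $w(r,Z_r)$,
with coefficients that are smooth in $(\theta,r,t)$ and free of $\eps$.

Now differentiate in $\eps$. Every resulting term contains one of the small
factors $u(t,x)^3$, $u(r,Z_r)^3$ or $\partial_\eps Z_r$. Next use
$f^{(j)}(U)=\partial_x[f^{(j-1)}(U)]/\partial_xU$ and integrate by parts in
$x$, until only a primitive of $f$ is left. We take $f$ of compact support
here. By Step 1 every term keeps a small factor, and we arrive at
\[
\partial_\eps\partial^\alpha J^\eps(f)
=\int E\Big[\Theta(x)\int_{-\infty}^Uf(y)\,dy\Big]dx ,
\]
where $\Theta$ is $u(t,x)^4$ times a small function. As $2a+\frac54\ge3.15$, we
have $\|\Theta(x)\|_{L^2}\le C_\alpha e^{-3.1x^2}$. Moreover $\Theta$ is the
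$x$-derivative of an expression of the same kind, so $\int E\Theta(x)\,dx=0$.
Hence $\partial_\eps\partial^\alpha J^\eps$ has the density
\[
\int E[\Theta(x)\one_{\{U>y\}}]\,dx=-\int E[\Theta(x)\one_{\{U\le y\}}]\,dx .
\]

\emph{Step 3: Tails.} Let $\gamma=1+\theta+8\delta$. By the Cauchy--Schwarz
inequality and \eqref{gronwall}, this density is bounded in absolute value by
\[
C_\alpha\int\exp\Big(-3.1x^2-\frac{(|y|-\gamma|x|)_+^2}{32\delta}\Big)dx
\le C_\alpha e^{-y^2/(2D_\theta)},\qquad D_\theta=\frac{\gamma^2}6+16\delta .
\]
In the last step we used that $|y|\le\gamma|x|+z$ implies
$y^2\le D_\theta(6x^2+z^2/(16\delta))$. Integrating in $\eps$, we see that
every distributional derivative of $J^\eps-J^0$ is a function bounded by
$C_\alpha\eps e^{-y^2/(2D_\theta)}$. Since $J^0$ is a non-degenerate Gaussian,
$J^\eps$ has a density that is smooth up to the boundary.

For $s\ge1$ this bounds the derivatives of $S^\eps-S^0$ by
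$C_\alpha\eps e^{-y^2/(2D)}$ with $D=D_1$. For $s\le1$ the derivative
$\partial_s$ acts as
$\partial_sq\,\partial_\theta+\frac12\partial_sb\,\partial_y^2$ under the
convolution, and we get the same bound with $D=D_{q(s,1)}+b(s,1)$. As
$\delta\to0$, the differences
\[
D-\tfrac16(1+\bar s)^2-\bar s(1-\bar s)\quad\text{and}\quad
g(s)-(1+2\bar s-\bar s^2),\qquad\bar s=s\wedge1,
\]
tend to zero uniformly. By \eqref{room} we have $D<\frac29g(s)^2$ for small
$\delta$, which proves the lemma.
\end{proof}

\subsection{Reweighting Brownian Paths}

Write $Y_s=B_s+B_t$. Every path of $Y$ satisfies $Y_t=2Y_0$, which explains
condition (b) in Lemma \ref{realise}. We first solve a compactly supported
problem. The tool is a linearised form of the classical construction of a
diffusion with a given flow of marginals \cite{Ca84}. For a continuous,
piecewise smooth function $F$, let $\|F\|$ be the largest supremum norm of its
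derivatives of order at most three on the pieces.

\begin{lemma}\label{local}
Let $F$ be continuous on $[0,t]\times\R$ and smooth on $[0,1]\times\R$ and on
$[1,t]\times\R$. Suppose that $F(0,y)=F(t,2y)$, and that $F(s,y)=0$ for
$|y|\ge2$. Then there is a functional $\Lambda$ with
$|\Lambda|\le C\|F\|\one_{\{\sup_{s\le t}|B_s|\le10\}}$ and
\begin{equation}\label{flux}
E[\Lambda f(Y_s)]=\int f'(y)F(s,y)\,dy\qquad\text{for all }0\le s\le t .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: $F$ vanishes near both ends.} In this step we allow any horizon
$t\in[1,4]$ and up to three smooth pieces. We assume that $F$ is supported in
$[\frac16,t-\frac16]\times[-4,4]$. The event
\[
\Omega_0=\Big\{|B_t|\le1,\ \sup_{s\le t}|Y_s|<5\Big\}
\]
has probability bounded away from zero. Given $\Omega_0$ and $B_t=x$, the
process $Y$ is a Brownian bridge from $x$ to $2x$, conditioned to stay in
$(-5,5)$. It is thus a diffusion $dY=\beta(r,Y)\,dr+d\widetilde W$ with
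marginal densities $\pi(r,y)$. In terms of the Dirichlet heat kernel $p^D$ of
$(-5,5)$,
\[
\beta(r,y)=\partial_y\log p^D_{t-r}(y,2x),\qquad
\pi(r,y)=\frac{p_r^D(x,y)\,p^D_{t-r}(y,2x)}{p_t^D(x,2x)} .
\]
On the support of $F$ the functions $\beta$ and $1/\pi$ are smooth, with bounds
that are uniform in $x$ and $t$. Define $h$ by $h(r,-5)=0$ and
\[
\pi\,\partial_yh=\partial_rF-\tfrac12\partial_y^2F+\beta\,\partial_yF,
\]
and let $\Lambda'=\int_0^t\partial_yh(r,Y_r)\,d\widetilde W_r$. On each smooth
piece $[r_0,r_1]$, It\^o's formula expresses this integral as
\[
h(r_1,Y_{r_1})-h(r_0,Y_{r_0})-\int_{r_0}^{r_1}
\big(\partial_rh+\tfrac12\partial_y^2h+\beta\,\partial_yh\big)(r,Y_r)\,dr .
\]
So $\Lambda'$ is an explicit function of the path, and $|\Lambda'|\le C\|F\|$.

Let $E'$ denote the conditional expectation given $\Omega_0$ and $B_t=x$. For
$r<s<t$ the function $\varphi(r,y)=E'[f(Y_s)\mid Y_r=y]$ solves
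$\partial_r\varphi+\frac12\partial_y^2\varphi+\beta\partial_y\varphi=0$.
Integrating by parts, we find
\[
\frac d{dr}\int\partial_y\varphi\,F\,dy
=\int\partial_y\varphi\,\partial_yh\,\pi\,dy .
\]
The It\^o isometry now gives
\[
E'[\Lambda'f(Y_s)]=\int_0^s\!\!\int\partial_y\varphi\,\partial_yh\,\pi\,dy\,dr
=\int f'(y)F(s,y)\,dy .
\]
For $s\in\{0,t\}$ both sides vanish. The result does not depend on $x$, so
$\Lambda=\one_{\Omega_0}\Lambda'/P(\Omega_0)$ satisfies \eqref{flux}.

\emph{Step 2: The general case.} Choose a smooth $\psi$, supported in
$[\frac16,\frac56]$ and equal to $1$ on $[\frac13,\frac23]$. Step 1 applies to
$\psi(s)F(s,y)$. To treat $F_1=(1-\psi)F$, we cut the path at time $\frac12$
and join its two ends instead. With $t^*=t+\frac32$, define on $[0,t^*]$
\begin{align*}
Y^*_r&=Y_{1/2+r},& F^*(r,y)&=F_1(\tfrac12+r,y),&&0\le r\le t-\tfrac12,\\
Y^*_{t-1/2+4s}&=2Y_s,& F^*(t-\tfrac12+4s,y)&=F_1(s,y/2),&&0\le s\le\tfrac12 .
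\end{align*}
Both are continuous at $r=t-\frac12$, because $Y_t=2Y_0$ and
$F(t,2y)=F(0,y)$. The process $B^*=Y^*-Y_0^*$ is a Brownian motion, since it
concatenates the increments of $B$ on $[\frac12,t]$ with those of
$r\mapsto2B_{r/4}$ on $[0,2]$. From $Y^*_{t^*}=2Y_0^*$ we get
$Y^*_r=B^*_r+B^*_{t^*}$. Step 1 therefore applies to $Y^*$ and $F^*$. After a
change of variables in $y$, it yields \eqref{flux} for $F_1$.

We add the two functionals. Each of them vanishes unless $\sup|Y|<5$, and in
that case $|B_s|=|Y_s-Y_0|<10$ for all $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{realise}]
We first remove the mass. Under the probability measure with density
proportional to $H_tu(t,B_t)^7$, the variable $Y_s$ is centred Gaussian with
variance $(1+q(s,t))^2/(8a(t))+b(s,t)$. For small $\delta$ this variance is
uniformly below $\frac29g(s)^2$, by \eqref{room}. The corresponding family of
densities thus satisfies (a), (b) and, up to a constant factor, (c). Since
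$u^7\le u^3$, we may subtract a multiple of it and assume that
$\int R(s,y)\,dy=0$.

Put $F(s,y)=\int_y^\infty R(s,z)\,dz=-\int_{-\infty}^yR(s,z)\,dz$. Then
$F(0,y)=F(t,2y)$, the function $F$ satisfies (c) up to a constant factor, and
we have to establish \eqref{flux}. Choose a smooth $\chi$, supported in
$[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Define
\[
F_j(s,y)=\chi\big(y/g(s)\big)\,F\big(s,y+jg(s)\big),
\]
so that $F(s,y)=\sum_jF_j(s,y-jg(s))$. Each $F_j$ satisfies the hypotheses of
Lemma \ref{local}, because $g(0)=1$ and $g(t)=2$. By (c),
\[
\|F_j\|\le Ce^{-9j^2/4+C|j|}.
\]
Let $\widetilde\Lambda_j$ be the functional which Lemma \ref{local} assigns to
$F_j$, and set
\[
\Lambda_j(B)=\widetilde\Lambda_j(B-jk)
\exp\Big(j\int_0^t\dot k\,dB-\frac{j^2}2\int_0^t\dot k^2\,dr\Big).
\]
Since $k(s)+k(t)=g(s)$, the Cameron--Martin theorem gives
\[
E[\Lambda_jf(Y_s)]=E[\widetilde\Lambda_jf(Y_s+jg(s))]
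=\int f'(y)F_j(s,y-jg(s))\,dy .
\]
The functional $\Lambda_j$ vanishes unless $\sup|B-jk|\le10$. On this event we
integrate $\int\dot k\,d(B-jk)$ by parts and use
$\int_0^t\dot k^2\,dr=\frac4{3t}\le\frac43$. This shows that the exponential
factor is at most $e^{2j^2/3+C|j|}$. On the same event
\[
H_tu(t,B_t)^3\ge C^{-1}
\exp\Big(-\frac{\delta^2t+3a(t)}2j^2-C|j|\Big).
\]
Altogether,
\[
|\Lambda_j|\le CH_tu(t,B_t)^3
\exp\Big(\Big(\frac23+\frac{\delta^2t+3a(t)}2-\frac94\Big)j^2+C|j|\Big).
\]
As $\delta\to0$, the coefficient of $j^2$ tends to
$\frac23+\frac32-\frac94=-\frac1{12}$, uniformly in $t$. For small $\delta$ the
series $\Lambda=\sum_j\Lambda_j$ therefore converges uniformly. It obeys the
stated bound and satisfies \eqref{flux}. All steps are given by explicit
formulas, so measurability in $t$ is preserved.
\end{proof}

This completes the proof of Theorem \ref{fake}.

\section{Notes on Continuous Averaging}

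Two-date options leave one degree of freedom in the fourth moments.
Continuously averaged options supply the missing relation.

\begin{theorem}\label{continuous}
Let the model $X$ be $2$-equivalent to a local volatility model $\xi$. Suppose
that $A^c$ has the same law in both models for all $0\le s<t$. Then $X$ has the
law of $\xi$.
\end{theorem}

This time the prices do not reveal $\phi_h(s)$ directly, and we need a
substitute. For a functional of the path, let $\D[\,\cdot\,]$ be its
expectation under $X$ minus its expectation under $\xi$.

\begin{lemma}\label{poly}
Let $\Pi(\alpha,\beta)=3\alpha^4+6\alpha^2\beta^2-4\alpha\beta^3-2\beta^4$.
Under the hypotheses of Theorem \ref{continuous},
\[
\int_s^t\D\big[\Pi(X_r-X_s,\,X_t-X_r)\big]\,dr=0\qquad\text{for all }s<t .
\]
\end{lemma}

\begin{proof}
Both models have finite fourth moments and a continuous second moment. By
Doob's inequality and dominated convergence, they are continuous in $L^4$. The
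martingale property gives
\[
0=\D\Big[\Big(\int_s^tX_r\,dr\Big)^4\Big]
=24\int_{s<r_1<\dots<r_4<t}\D[X_{r_1}X_{r_2}X_{r_3}^2]\,dr_1\cdots dr_4 .
\]
Differentiating twice in $t$ and once in $s$, we obtain
\begin{equation}\label{window}
\int_s^t\D[X_sX_rX_t^2]\,dr=0 .
\end{equation}
Write $x=X_s$, $y=X_r$, $\alpha=X_r-X_s$ and $\beta=X_t-X_r$. By
$2$-equivalence, $\D$ vanishes on $x^4$, $(x+\alpha)^4$ and $(2x+\alpha)^4$.
Hence
\[
\D[6x^2\alpha^2+4x\alpha^3+\alpha^4]=\D[24x^2\alpha^2+8x\alpha^3+\alpha^4]=0,
\]
which means that
\[
\D[x^2\alpha^2]=\tfrac1{12}\D[\alpha^4],\qquad
\D[x\alpha^3]=-\tfrac38\D[\alpha^4].
\]
It follows that $\D[xy^3]=-\frac18\D[\alpha^4]$. The same relations for the
pairs $(r,t)$ and $(s,t)$ give
\[
\D[y^2\beta^2]=\tfrac1{12}\D[\beta^4],\qquad
\D[x^2\beta^2]=\tfrac1{12}\D[(\alpha+\beta)^4-\alpha^4].
\]
Using $2xy=x^2+y^2-\alpha^2$ and $\D[\alpha^3\beta]=0$, we conclude that
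\begin{align*}
24\,\D[X_sX_rX_t^2]&=24\,\D[xy^3+xy\beta^2]\\
&=\D[(\alpha+\beta)^4-4\alpha^4+\beta^4-12\alpha^2\beta^2]
=-\D[\Pi(\alpha,\beta)] .
\end{align*}
The claim now follows from \eqref{window}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{continuous}]
Fix $T>0$, let $\chi(s)=(T-s)_+^2$, and put
\[
I_h(X)=\int_0^\infty\chi(s)\int_0^h
E\,\Pi(X_{s+r}-X_s,\,X_{s+h}-X_{s+r})\,dr\,ds .
\]
Lemma \ref{poly} says that $I_h(X)=I_h(\xi)$. We have
\[
\int_0^1E\,\Pi(B_r,B_1-B_r)\,dr
=\int_0^1\big(9r^2+6r(1-r)-6(1-r)^2\big)dr=2 .
\]
By Lemma \ref{quartic}(ii), applied to $\xi$, it follows that
\begin{equation}\label{limit}
\lim_{h\downarrow0}h^{-3}I_h(X)=2\int_0^\infty\chi(s)E[\sigma(s,\xi_s)^4]\,ds .
\end{equation}
Completing the square shows that
$\Pi(\alpha,\beta)\ge3\alpha^4-\frac83\beta^4$. We shift the variable $s$ in
the second term and use that $\chi$ is non-increasing. This yields
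\[
I_h(X)\ge\int_0^h\int_0^\infty
\big(3\chi(s)-\tfrac83\chi(s-h)\big)\phi_r(s)\,ds\,dr .
\]
Now $\chi(s-h)\le\frac{17}{16}\chi(s)+17h^2\one_{\{s\le T+h\}}$, and
$\phi_r(s)$ is locally bounded. Hence
\[
I_h(X)\ge\frac16\int_0^h\int_0^\infty\chi(s)\phi_r(s)\,ds\,dr-Ch^3 .
\]
Together with \eqref{limit} this gives
$\liminf_{r\downarrow0}r^{-2}\int_0^\infty\chi(s)\phi_r(s)\,ds<\infty$. As $T$
is arbitrary, $X$ is regular by Lemma \ref{quartic}(i). Lemma \ref{quartic}(ii)
now also identifies the limit in \eqref{limit} as
$2\int_0^\infty\chi(s)E[V_s^2]\,ds$, and Lemma \ref{project} finishes the
proof.
\end{proof}

\begin{remark}
Our results leave two questions open. We do not know whether continuously
averaged options alone identify a local volatility model. We also do not know
whether the Black--Scholes model has a two-date fake. The construction in
Theorem \ref{fake} uses that the law of $X_s+X_t$ obeys a closed equation in
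$t$, and this is special to volatilities that do not depend on the price.
\end{remark}

\end{document}
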